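\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{lem}{Lemma}[section]
\newtheorem{Rmq}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\begin{center}
{\Large \textbf{How much regularization does the kernel\\ $k$-sample test need?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} For Mat\'ern kernels of smoothness $\nu$ on $\R^d$, we determine all the regularization sequences $\gamma_n\to0$ for which the permutation test based on the $k$-sample kernel Fisher discriminant statistic is consistent. With asymptotically equal sample sizes no regularization is needed, except on the line when $\nu>1/2$, where we find the exact threshold. With any other proportions, the condition $n^{1+2\nu/d}\gamma_n\to\infty$ is necessary and sufficient, and without it the power can be arbitrarily small. A recentering removes this defect. Finally, for $\nu=3/2$ on the line, the rescaled unregularized statistic converges in distribution to the weighted total resistance of a network on the $k$ samples whose edges have independent chi-square resistances.

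\section{Introduction}

\noindent The $k$-sample problem asks whether several independent samples come from one distribution. For $k=2$, Harchaoui et al.\ \cite{hbm} proposed to compare kernel mean embeddings after standardizing them by the within-group covariance operator. Balogoun et al.\ \cite{bno} extended this statistic to $k$ samples. The empirical covariance operator is singular, so a ridge $\gamma_n$ is added before inverting it, and the known power guarantees require a fairly large ridge. The consistency theorem of \cite{hbm} uses a condition implying $\sqrt n\,\gamma_n\to\infty$. The minimax results of Hagrass et al.\ \cite{hsl} and of Hagrass and Sriperumbudur \cite{hs}, in which part of the data is set aside to estimate the covariance, need a ridge at least of order $\log n/n$. These conditions serve to compare the empirical operator with its population version. They do not tell whether the test itself needs a ridge.

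One might expect that it does. As $\gamma_n\to0$, the discriminant direction becomes the maximal data piling direction of Ahn and Marron \cite{am}, which interpolates the group labels, and interpolation of noisy labels with Sobolev kernels is inconsistent for prediction (\cite{rz},\cite{buc}). We show that for testing the answer is different, and that it depends on the sample sizes. For every Sobolev kernel, every dimension and all sample proportions, we give a necessary and sufficient condition on $\gamma_n$ for consistency. All the thresholds are $o(1/n)$, and in most balanced cases the threshold is zero. The works cited above cover more general kernels and also local alternatives, whereas we consider fixed alternatives.

The proofs make no use of approximate inversion of the population covariance. They compare the inverse Gram matrix with a diagonal matrix determined by the local geometry of the sample. The use of bump functions at the nearest neighbour scale comes from \cite{rz} and \cite{buc}; we refine it to obtain sharp tail bounds. The mechanism that gives power resembles that of the runs test of Friedman and Rafsky \cite{fr}, analysed by Henze and Penrose \cite{hp}. For such graph-based tests, a loss of power under unequal sample sizes was studied in \cite{ccs}.

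Section 2 fixes the class of kernels. Section 3 defines the test, states the consistency and limit theorems, and derives a matrix formula for the statistic. Section 4 compares the test with a recentered version. Section 5 contains the proofs.

\section{Preliminary notions}

\noindent Fix $\nu>0$ and put $s=\nu+d/2$. We work with a reproducing kernel Hilbert space $\HH$ on $\R^d$ whose kernel satisfies:

\bigskip

\noindent $(\mathscr{A}_1):$ $K(x,y)=K_0(x-y)$, where $K_0$ is continuous and its Fourier transform lies between two positive multiples of $(1+|\omega|^2)^{-s}$.

\bigskip

\noindent The Mat\'ern kernel of smoothness $\nu$ is the standard example, and $\nu=1/2$ gives the Laplace kernel. Under $(\mathscr{A}_1)$, $\HH$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm (see \cite{wen}). We write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\R^d)$. A change of variable in the Fourier integral gives
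\begin{equation}\label{scale}
\|u(\cdot/r)\|_\sigma\le r^{d/2-\sigma}\|u\|_\sigma\qquad(0<r\le1,\ \sigma\ge0).
\end{equation}
The Gram matrix $\Lambda$ of distinct points $x_1,\dots,x_n$ is invertible, and
\begin{equation}\label{interp}
y^T\Lambda^{-1}y=\min\{\|u\|_\HH^2:\ u(x_i)=y_i\text{ for all }i\}.
\end{equation}

\noindent We denote by $e_1,\dots,e_k$ the canonical basis of $\R^k$, by $\one$ a vector of ones, and by $B^+$ the Moore--Penrose inverse of a matrix $B$. For a probability vector $p\in\R^k$, let
\[
\Sigma(p)=\diag(p)-pp^T=\sum_{a<b}p_ap_b(e_a-e_b)(e_a-e_b)^T.
\]
A network on $\{1,\dots,k\}$ with edge resistances $1/C_{ab}$ has Laplacian $\mathcal L=\sum_{a<b}C_{ab}(e_a-e_b)(e_a-e_b)^T$. Its effective resistances are $\mathcal R_{ab}=(e_a-e_b)^T\mathcal L^+(e_a-e_b)$ (see \cite{kr}), so that
\begin{equation}\label{kirch}
\tr(\Sigma(p)\mathcal L^+)=\sum_{a<b}p_ap_b\mathcal R_{ab}.
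\end{equation}

\section{The $k$-sample problem}

\noindent Let $k\ge2$ be fixed. We observe independent i.i.d.\ samples of sizes $n_1,\dots,n_k$ from distributions $\mathbb P_1,\dots,\mathbb P_k$ on $\R^d$, and we test $\mathscr H_0:\mathbb P_1=\dots=\mathbb P_k$. Put $n=\sum_jn_j$, $P_j=n_j/n$ and $P=(P_1,\dots,P_k)^T$. We assume:

\bigskip

\noindent $(\mathscr{A}_2):$ each $\mathbb P_j$ has a bounded density $f_j$ that is continuous almost everywhere;

\medskip

\noindent $(\mathscr{A}_3):$ $P$ converges to a vector $\rho$ with positive entries;

\medskip

\noindent $(\mathscr{A}_4):$ the ridge $\gamma_n\ge0$ is deterministic and tends to $0$.

\bigskip

\noindent We write $f=\sum_j\rho_jf_j$. The design is \emph{balanced} if $\rho_1=\dots=\rho_k$.

\subsection{Test statistic}

\noindent Let $\widehat m_j$ and $\widehat V_j$ be the empirical mean element and covariance operator (with divisor $n_j$) of the $j$-th sample. Put $\widehat W_n=\sum_jP_j\widehat V_j$ and $\widehat\delta_j=\widehat m_j-\sum_lP_l\widehat m_l$. For $\gamma_n>0$, the statistic of \cite{bno} is $\widehat T_n=Q_n/(\sqrt2\,\ell_n)$, where
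\[
Q_n=\sum_{j=1}^kP_j\big\|(\widehat W_n+\gamma_n\mathbb I)^{-1/2}\widehat\delta_j\big\|_\HH^2,\qquad
\ell_n^2=\tr\big(\widehat W_n^2(\widehat W_n+\gamma_n\mathbb I)^{-2}\big).
\]
We use the equivalent statistic $T_n=\gamma_n\widehat T_n$. When $\gamma_n=0$, the quantities $\gamma_nQ_n$, $\ell_n$ and $T_n$ are defined as their limits as the ridge decreases to $0$. These limits exist by Section 3.4.

Let $T_n^\pi$ be the statistic computed after a uniform random permutation of the group labels. The test rejects when the $p$-value
\[
\widehat p_n=\Pr(T_n^\pi\ge T_n\mid\text{data})
\]
is at most $\alpha$, and it has level $\alpha$ for every $n$. It is \emph{consistent} against an alternative if its power tends to $1$ for every $\alpha\in(0,1)$. Equivalently, $\Pr(T_n^\pi\ge T_n)\to0$.

\begin{Rmq}
Theorem 3.1 of \cite{bno} asserts that $n\widehat T_n$, without recentering, is asymptotically standard normal under $\mathscr H_0$. This cannot hold as stated, because $\widehat T_n\ge0$. We do not use that result. Theorem \ref{law} below gives a regime in which the uncentered statistic does have a nondegenerate limit.
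\end{Rmq}

\subsection{Consistency}

\noindent For $\nu\ge1$, let $\beta=\lfloor\nu\rfloor-1$ if $\nu$ is not an integer, and $\beta=\nu-3/2$ if it is. For $d=1$ and $\nu>1/2$, put
\[
\gamma_n^*=\begin{cases}n^{-4\nu-1}&\text{if }1/2<\nu<1,\\ n^{-2\nu-3}(\log n)^{-2\beta}&\text{if }\nu\ge1.\end{cases}
\]
We consider the condition

\bigskip

\noindent $(\mathscr C):$ $d\ge2$, or $\nu\le1/2$, or $\gamma_n/\gamma_n^*\to\infty$.

\begin{thm}\label{bal}
Assume $(\mathscr A_1)$, $(\mathscr A_3)$, $(\mathscr A_4)$ and that the design is balanced. The test is consistent against every alternative satisfying $(\mathscr A_2)$ if and only if $(\mathscr C)$ holds.
\end{thm}

\noindent In particular, for $d\ge2$ every sequence $\gamma_n\to0$ is allowed, including $\gamma_n=0$. No other proportions have this property.

\begin{thm}\label{unbal}
Assume $(\mathscr A_1)$, $(\mathscr A_3)$, $(\mathscr A_4)$ and that the design is not balanced. The test is consistent against every alternative satisfying $(\mathscr A_2)$ if and only if $n^{1+2\nu/d}\gamma_n\to\infty$.

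Moreover, if $(\mathscr C)$ holds and $n^{1+2\nu/d}\gamma_n$ is bounded, then for all $\alpha,\varepsilon\in(0,1)$ there is such an alternative against which the power at level $\alpha$ is at most $\varepsilon$ for all large $n$.
\end{thm}

\subsection{Asymptotic distribution below the threshold}

\noindent When $(\mathscr C)$ fails, a few very close pairs of observations govern the statistic. We describe the resulting limit for the Mat\'ern kernel with $\nu=3/2$, for which $\gamma_n^*=n^{-6}$. Let $E_1,E_2,\dots$ be independent standard exponential variables, and put
\[
\Phi_l(x)=\frac4l\Big(1-\frac1{4+lx}\Big),\qquad
\kappa_+=\lim_{q\to\infty}\Phi_{E_1}\circ\dots\circ\Phi_{E_q}(0).
\]
This sequence increases and is bounded by $4/E_1$. Let $\kappa$ be the sum of two independent copies of $\kappa_+$. Then $\E\sqrt\kappa<\infty$, and we set
\[
\theta_{ab}=\sqrt{\pi/2}\ \big(\E\sqrt\kappa\big)\,\rho_a\rho_b\int_\R f_af_b\sqrt f .
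\]

\begin{thm}\label{law}
Let $d=1$ and $K(x,y)=(1+|x-y|)e^{-|x-y|}$. Assume $(\mathscr A_2)$ to $(\mathscr A_4)$, that $\gamma_n=o(n^{-6})$, and that $\theta_{ab}>0$ for all $a<b$. Then
\[
n^5\gamma_nQ_n\ \stackrel{\mathscr D}{\longrightarrow}\ \sum_{a<b}\rho_a\rho_b\mathcal R_{ab},
\]
where the $\mathcal R_{ab}$ are the effective resistances of the complete graph on $\{1,\dots,k\}$ with independent edge resistances distributed as $\theta_{ab}^{-2}\chi_1^2$.
\end{thm}

\noindent This covers both $\mathscr H_0$ and overlapping alternatives. An alternative changes only the constants $\theta_{ab}$.

\subsection{Computation of the test statistic}

\noindent Let $X_1,\dots,X_n$ be the pooled sample and $\Lambda_n$ its Gram matrix. Put $Y_i=e_j$ if $X_i$ belongs to the $j$-th sample, and let $Y$ be the matrix with rows $Y_i^T$. With $\Pi=I-n^{-1}\one\one^T$, define
\[
A_n=\big(\Pi(\Lambda_n+n\gamma_nI)\Pi\big)^+,\qquad M_n=Y^TA_nY,\qquad R_n=\tr\big(\Sigma(P)M_n^+\big).
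\]
The null spaces of $A_n$ and $M_n$ are spanned by $\one$, also when $\gamma_n=0$.

Let $G_nv=\sum_iv_iK(X_i,\cdot)$, and let $S_n=n^{-1}G_n\Pi G_n^*$ be the pooled covariance operator. Take a matrix $U$ whose columns form an orthonormal basis of the range of $\Pi Y$, and put $D=n^{-1/2}G_nU$. Then $\sum_jP_j\widehat\delta_j\otimes\widehat\delta_j=DD^*$ and $\widehat W_n=S_n-DD^*$. For $\gamma_n>0$ we have
\[
\Gamma:=D^*(S_n+\gamma_n\mathbb I)^{-1}D=U^TH_nU,
\]
where $H_n=\Pi\Lambda_n\Pi(\Pi\Lambda_n\Pi+n\gamma_nI)^{-1}=\Pi-n\gamma_nA_n$. By the Woodbury identity,
\begin{equation}\label{wood}
Q_n=\tr\big(\Gamma(I-\Gamma)^{-1}\big)=\tr\big((n\gamma_nU^TA_nU)^{-1}\big)-(k-1).
\end{equation}
Since $Y^T\Pi Y=n\Sigma(P)$, this gives
\begin{equation}\label{ident}
\gamma_nQ_n=R_n-(k-1)\gamma_n .
\end{equation}
The right-hand side is continuous at $\gamma_n=0$, where $\ell_n^2=n-k$. The matrix $A_n$ does not depend on the labels, so it is computed once for all permutations.

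\section{Power comparison with a recentered statistic}

\noindent The failure in Theorem \ref{unbal} comes from the diagonal of $A_n$, which is large where the observations are dense. We therefore delete it, in the spirit of Chen and Qin \cite{cq}, and consider
\[
\widetilde T_n=\sum_i(A_n)_{ii}|Y_i-P|^2-\tr M_n=-\sum_{i\ne j}(A_n)_{ij}\langle Y_i-P,Y_j-P\rangle .
\]

\begin{thm}\label{rec}
Assume $(\mathscr A_1)$ to $(\mathscr A_4)$ and $(\mathscr C)$. For any design, the permutation test that rejects for large values of $\widetilde T_n$ is consistent against every alternative.
\end{thm}

\noindent The table gives the exact conditions for $T_n$ with the usual kernels. For $\widetilde T_n$, the middle column is sufficient in every design.

\begin{center}
\begin{tabular}{lll}
\hline
Kernel & Balanced design & Other designs\\
\hline
$d=1$, $\nu=1/2$ & no condition & $\gamma_n\gg n^{-2}$\\
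$d=1$, $\nu=3/2$ & $\gamma_n\gg n^{-6}$ & $\gamma_n\gg n^{-4}$\\
$d=1$, $\nu=5/2$ & $\gamma_n\gg n^{-8}(\log n)^{-2}$ & $\gamma_n\gg n^{-6}$\\
$d\ge2$, any $\nu$ & no condition & $\gamma_n\gg n^{-1-2\nu/d}$\\
\hline
\end{tabular}
\end{center}

\noindent As an example, take the four alternatives simulated in \cite{bno}, with equal sample sizes and no ridge. With the Laplace kernel the test is consistent against all four. With $\nu=3/2$ it is consistent against none of them, by Step 2 of Section 5.2. The Gaussian kernel used in those simulations does not satisfy $(\mathscr A_1)$ and is not covered here.

\section{Proofs}

\subsection{Preliminary results}

\noindent The letters $c,C$ denote positive constants, and ``w.h.p.'' means with probability tending to $1$. All the arguments also apply along subsequences. Put
\[
h=n^{-1/d},\quad t=n^{1+2\nu/d}\gamma_n,\quad A=h^{2\nu}A_n,\quad M=Y^TAY,\quad R=\tr(\Sigma(P)M^+).
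\]
Thus $R=h^{-2\nu}R_n$. A superscript $\pi$ refers to permuted labels. The definition of $A_n$ gives
\begin{equation}\label{var}
y^TAy=\max_{0\ne v\perp\one}\frac{(v^Ty)^2}{h^{-2\nu}v^T\Lambda_nv+t|v|^2}
=\min_{x\in\R}\,(y-x\one)^T(h^{-2\nu}\Lambda_n+tI)^{-1}(y-x\one).
\end{equation}
The first lemma disposes of the factor $\ell_n$.

\begin{lem}\label{lell}
Let $\delta>0$. W.h.p., for every permutation, $R\ge(1+\delta)R^\pi$ implies $T_n>T_n^\pi$, and $R^\pi\ge(1+\delta)R$ implies $T_n^\pi>T_n$.
\end{lem}

\noindent\textit{Proof.} Let $g(x)=x^2/(x+\gamma_n)^2$, with $g(0)=0$. For every labeling, $S_n-\widehat W_n$ is nonnegative and has rank at most $k-1$. By interlacing, $0\le\tr g(S_n)-\ell_n^2\le k-1$. The operator $S_n$ converges in probability to the covariance operator of the density $f$, which has infinite rank. Since $\gamma_n\to0$, it follows that $\tr g(S_n)\to\infty$ in probability. Hence $\ell_n^\pi/\ell_n\to1$ in probability, uniformly over the permutations, and (\ref{ident}) gives the result. \hfill$\Box$

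\bigskip

\noindent Choose a nondecreasing function $\psi$, positive on $(0,\infty)$ and equal to $1$ on $[1,\infty)$, which for small $x$ is given by
\[
\psi(x)=\begin{cases}
x^{a}&\text{if }d>2\min(\nu,1),\\
x^{1/(2\nu)}&\text{if }d=1,\ 1/2\le\nu<1,\\
x^{1/2}\log^\beta(1/x)&\text{if }d=1,\ \nu\ge1,\\
x/\log(1/x)&\text{if }d=2,\ \nu=1,\\
x&\text{if }d=2,\ \nu>1.
\end{cases}
\]
We call the first case the \emph{light case}; there $a>1$ is fixed with $2a\min(\nu,1)<d$. Let
\[
\Psi(x)=\int_0^{1/x}\psi(1/y)\,dy .
\]
Then $\Psi(x)\ge\min(1,1/x)$, and $x\Psi(x)=\int_0^1\psi(x/y)\,dy$ is nondecreasing and at least $\psi(x)$. We use Karamata's theorem and Potter's bounds \cite[Section 1.5]{bgt} in the following forms, where $a$ denotes the index of $\psi$ at $0$:
\begin{itemize}
\item for each $a'>a$, we have $\psi(bx)\le Cb^{a'}\psi(x)$ for all $b\ge1$ and $x>0$;
\item $b\Psi(bx)\le Cb^{c}\Psi(x)$ for $b\le1$ and bounded $x$;
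\item if $a<1$, then $x\Psi(x)\le C\psi(x)$.
\end{itemize}

\begin{lem}\label{lup}
There are positive functions $\xi_1,\dots,\xi_n$ of the unlabeled pooled sample such that
\[
h^{2\nu}\Lambda_n^{-1}\le\diag(\xi_i),\qquad \Pr(\xi_i>1/x\mid X_i)\le C\psi(x)\quad(x>0).
\]
Consequently $A\le\diag(\min(\xi_i,1/t))$ and $\E[\min(\xi_i,1/x)\mid X_i]\le C\Psi(x)$.
\end{lem}

\noindent\textit{Proof.} \textit{Step 1: localization.} Put $Z_i=X_i/h$ and $N_i=\#\{j:|Z_j-Z_i|\le3\}$. Suppose that $u_i\in H^s$ is supported in the unit ball centered at $Z_i$ and that $u_i(Z_j)=\delta_{ij}$. The space $H^s$ has an equivalent Hilbert norm for which functions whose supports are more than $1$ apart are orthogonal. For integer $s$ this is the usual norm, and otherwise it is the Slobodeckij norm with the double integral restricted to $|x-y|\le1$. Hence
\[
\Big\|\sum_iy_iu_i\Big\|_s^2\le C\sum_iy_i^2N_i\|u_i\|_s^2 .
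\]
By (\ref{scale}) and (\ref{interp}), the matrix inequality holds with $\xi_i=CN_i\|u_i\|_s^2$.

\medskip

\noindent\textit{Step 2: choice of $u_i$.} Translate $Z_i$ to $0$. List the other points as $z_1,z_2,\dots$ by increasing norm, and put $r_j=\min(|z_j|,1)$. Let $\chi$ be smooth, supported in the open unit ball, with $\chi(0)=1$. For an integer $L\ge0$ and $r_L\le r\le r_{L+1}$ (with $r=r_1$ if $L=0$), the function
\[
w_r(z)=\chi(z/r)\prod_{j\le L,\ |z_j|<1}\Big(1-\frac{\langle z,z_j\rangle}{|z_j|^2}\Big)
\]
is a valid choice of $u_i$. By (\ref{scale}),
\begin{equation}\label{wr}
\|w_r\|_\sigma\le C_\sigma\,r^{L+d/2-\sigma}\prod_{j\le L}r_j^{-1}.
\end{equation}
We obtain $\|u_i\|_s^2\le CF$ for three choices of $F$.

(a) With $L=\lfloor\nu\rfloor$ and $u_i=w_{r_{L+1}}$, we may take
\[
F=r_{L+1}^{-2(\nu-L)}\prod_{j\le L}r_j^{-2}.
\]

(b) If $\nu=L$ is an integer, let $u_i$ be the average of the $w_r$ over the values $r=2^{-l}r_{L+1}\ge r_L$, $l\ge0$. For two such values $r'\le r$, (\ref{wr}) gives
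\[
|\langle w_r,w_{r'}\rangle_s|\le\|w_r\|_{s+1/2}\|w_{r'}\|_{s-1/2}\le C(r'/r)^{1/2}\prod_{j\le L}r_j^{-2}.
\]
The number of terms is of order $\log(er_{L+1}/r_L)\ge\log(e/r_L)/\log(e/r_{L+1})$. So we may take
\[
F=\frac{\log(e/r_{L+1})}{\log(e/r_L)}\prod_{j\le L}r_j^{-2}.
\]

(c) If $d=2$ and $\nu>1$, take $L=\lceil\nu\rceil+1$ and $r=r_{L+1}$, so that $\|w_r\|_s^2\le C\prod_{j\le L}r_j^{-2}$. Let $\vartheta$ be the angle between $z_1$ and $z_2$. When $r_2<1$, we can also replace the first two factors of $w_r$ by the affine function that equals $1$ at $0$ and vanishes on the line through $z_1$ and $z_2$. This line is at distance at least $r_1|\sin\vartheta|/2$ from $0$. Since $L-1\ge\nu$, the new squared norm is at most $C(r_1\sin\vartheta)^{-2}\prod_{3\le j\le L}r_j^{-2}$. We keep the better of the two functions and use $\min(x,y)\le x^{3/4}y^{1/4}$. This gives
\[
F=r_1^{-2}\,|\sin\vartheta|^{-1/2}\,r_2^{-3/2}\prod_{3\le j\le L}r_j^{-2},
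\]
a bound that also holds when $r_2=1$.

\medskip

\noindent\textit{Step 3: volumes.} Consider the configurations $|z_1|\le\dots\le|z_{L+1}|\le3$. We claim that those with $F>1/x$ have volume at most $C\psi(x)$.

In the light case we use (a), and $F^a$ is integrable. For $d=1$ and $1/2\le\nu<1$, (a) gives $F=r_1^{-2\nu}$ and the claim is immediate. For $d=2$ and $\nu>1$ we use (c). Integrating over $|z_1|$ first bounds the volume by
\[
Cx\int_0^{2\pi}\!\!\int_0^3|\sin\vartheta|^{-1/2}r^{-3/2}\log^{L-2}(9/r)\,r\,dr\,d\vartheta\le Cx .
\]

In the remaining cases we use (a) if $\nu$ is not an integer and (b) if it is. Write $F=F_0F_1$, where $F_1$ is the factor involving $r_{L+1}$. Up to constants, we may drop the ordering, read $r_L$ in the logarithm as $\max_{j\le L}r_j$, and treat the $r_j^d$ as independent uniform variables on $(0,1)$. The factor $F_1\ge1$ has a finite moment of some order larger than the index of $\psi$. By Potter's bound it suffices to prove $\Pr(F_0>1/x)\le C\psi(x)$.

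For $d=2$ and $\nu=1$, this is the bound $\Pr(r_1^2\log(e/r_1)<x)\le C\psi(x)$. For $d=1$, let $y=\frac12\log(1/x)\ge1$ and $S=\sum_{j\le L}\log(1/r_j)$, which is a Gamma variable of shape $L$. If $\nu$ is not an integer, then
\[
\Pr(F_0>1/x)=\Pr(S>y)\le Cy^{L-1}e^{-y}.
\]
If $\nu$ is an integer, then $F_0=e^{2S}/(1+SV)$ with $V=S^{-1}\min_{j\le L}\log(1/r_j)$. The variable $V$ is independent of $S$. It equals $1$ if $L=1$ and has a bounded density otherwise. Therefore
\begin{align*}
\Pr(F_0>1/x)&\le\Pr\big(S>y+\tfrac12\log(1+yV)\big)\\
&\le Cy^{L-1}e^{-y}\,\E(1+yV)^{-1/2}\le Cy^{L-3/2}e^{-y}.
\end{align*}
This proves the claim.

\medskip

\noindent\textit{Step 4: tails.} Each $Z_j$ has density at most $C/n$. The function $u_i$ depends only on the points in the open unit ball, so we may add $L+1$ fictitious points with norms in $[1,3]$. A union bound over the nearest $L+1$ points gives
\[
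\Pr(N_i=q+1,\ \xi_i>1/x\mid X_i)\le\frac{C^{q+1}}{q!}(q+L+1)^{L+1}\psi\big(C(q+1)x\big).
\]
By Potter's bound, the sum over $q$ is at most $C\psi(x)$. The last assertions of the lemma follow from (\ref{var}) and by integrating the tail. \hfill$\Box$

\begin{Rmq}\label{rscale}
The construction works with any scale $h'\le1$ in place of $h$. The tail bound at $X_i$ then uses only an upper bound for $nh'^d\max_jf_j$ on the ball of radius $3h'$ around $X_i$.
\end{Rmq}

\noindent The next lemma provides the matching lower bound.

\begin{lem}\label{llow}
Let $a,b$ be two labels, possibly equal, and suppose that $f_a,f_b\ge c_0>0$ on a cube $J$. On an extension of the probability space there are i.i.d.\ variables $\zeta_1,\dots,\zeta_{n'}\in(0,\infty]$, with $n'\ge cn$, such that w.h.p.
\[
\sum_{i:X_i\in J}A_{ii}\ge c\sum_l\frac1{t+\zeta_l},\qquad
w^TMw\ge\frac{c\,(w_a-w_b)^2}{t+\min_l\zeta_l}\quad(w\in\R^k).
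\]
Their law does not depend on $n$, and $\E\min(1/\zeta_1,1/x)\ge c\Psi(x)$ for $x>0$. Outside the light case, $\Pr(\zeta_1\le x)\ge c\psi(x)$ for small $x$. The constants depend on the densities only through $J$ and $c_0$.
\end{lem}

\noindent\textit{Proof.} Let $L=\lfloor\nu\rfloor$, and let $q$ be the dimension of the space of polynomials of degree at most $L$. For points $z_0,\dots,z_q$ of the unit cube, put $\widehat v(\omega)=\sum_jv_je^{\mathrm i\langle\omega,z_j\rangle}$ and
\[
\zeta=\inf\Big\{\int|\widehat v(\omega)|^2|\omega|^{-2s}d\omega:\ v_0=1,\ \sum_jv_j=0,\ \max_j|v_j|\le C_1\Big\},
\]
where $C_1$ is a large constant. We first study $\zeta$ for independent uniform points. We take $v_j=-p_j(z_0)$ for $j\ge1$, where the $p_j$ are the Lagrange polynomials of the nodes $z_1,\dots,z_q$.

Let these nodes lie in a small neighbourhood of a fixed unisolvent configuration interior to the cube, and let $r=|z_0-z_1|\le1$. As a function of $z_0$, $\widehat v(\omega)$ is bounded and vanishes at $z_1$. Its gradient is $O(|\omega|)$ for $|\omega|\ge1$. It is $O(|\omega|^{L+1})$ for $|\omega|\le1$, since the Taylor polynomial of degree $L$ cancels. Thus $|\widehat v(\omega)|\le C\min(1,r|\omega|,r|\omega|^{L+1})$, and $\zeta$ is at most a constant times
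\[
r^{2\nu}\ \ (\nu<1),\qquad r^2\log(e/r)\ \ (\nu=1),\qquad r^2\ \ (\nu>1).
\]
Hence $\Pr(\zeta<\infty)>0$ in all cases. Outside the light case we also get $\Pr(\zeta\le x)\ge c\psi(x)$ for small $x$, unless $d=1$ and $\nu\ge2$.

In that case $q=L+1$. Take $z_0<1/2$ and $z_j=z_0+r_j$, with $0<2r_j\le r_{j+1}$ and $1/4\le r_{L+1}\le1/2$. Then $|p_j(z_0)|\le2^L$. Moreover, $|\widehat v(\omega)|$ is $\prod_{j\le L+1}r_j$ times the modulus of the divided difference of $e^{\mathrm i\omega z}$ at $z_0,\dots,z_{L+1}$. A divided difference of order $m$ of this function is bounded by $|\omega|^m$. Applying the recurrence for divided differences zero, one or two times, we get
\[
|\widehat v(\omega)|\le C\,r_1\cdots r_L\min\big(|\omega|^{L+1},\,|\omega|^L,\,|\omega|^{L-1}/r_L\big).
\]
So $\zeta\le C(r_1\cdots r_L)^2$, with an additional factor $\log(e/r_L)$ if $\nu=L$. For small $\epsilon$, the configurations with $r_2\ge\epsilon^{1/(2L)}$ and $r_1\le\epsilon/(r_2\cdots r_L)$ have volume at least $c\epsilon\log^{L-1}(1/\epsilon)$. Taking $\epsilon=c\sqrt x$, or $\epsilon=c\sqrt{x/\log(1/x)}$ if $\nu=L$, gives again $\Pr(\zeta\le x)\ge c\psi(x)$.

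Integration now gives $\E\min(1/\zeta,1/x)\ge c\Psi(x)$. In the light case this follows from $\Pr(\zeta<\infty)>0$ and $\Psi(x)\le C\min(1,1/x)$.

By thinning, the samples $a$ and $b$ contain w.h.p.\ two disjoint independent Poisson processes of intensity $cn$ on $J$. Place $n'\ge cn$ disjoint cubes of side $h$ in $J$. With a fixed positive probability, the $l$-th cube contains exactly one point of the first process and $q$ points of the second. In that event, let $\zeta_l$ be the value of $\zeta$ for the rescaled points, the point of the first process being $z_0$. Otherwise let $\zeta_l=\infty$. The corresponding vector $v$, extended by zeros, satisfies
\[
v\perp\one,\qquad|v|\le C,\qquad h^{-2\nu}v^T\Lambda_nv\le C\zeta_l,\qquad v^TYw=w_a-w_b,
\]
where the third relation follows from $(\mathscr A_1)$ by scaling. Both inequalities of the lemma now follow from (\ref{var}). \hfill$\Box$

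\bigskip

\noindent For $d=1$ and $\nu>1/2$, put $t^*=n^{1+2\nu}\gamma_n^*$. The definition of $\gamma_n^*$ ensures that $n\psi(t^*)$ stays between two positive constants. Under $(\mathscr C)$, let $\bar t=\max(t,t^\circ)$ and $b_n=n\Psi(\bar t)$, where
\[
t^\circ=\begin{cases}
n^{-1}\log n&\text{in the light case},\\
n^{-1}(\log n)^{-1/2}&\text{if }\psi(x)=x\text{ near }0,\\
n^{-1}&\text{if }d=2,\ \nu=1,\\
0&\text{if }d=1,\ \nu>1/2.
\end{cases}
\]
In the first three cases, $n\psi(t^\circ)\to0$, and $nt^\circ\Psi(t^\circ)$ has order $\log n$, $\sqrt{\log n}$ and $\log\log n$ respectively. In the last case, $nt\Psi(t)\ge n\psi(t)\to\infty$ by $(\mathscr C)$. Thus $\bar t\,b_n\to\infty$ in all cases. With $D_i=\min(\xi_i,1/\bar t)$, Lemma \ref{lup} gives
\begin{equation}\label{dom}
A\le\diag(D_i)\ \text{ w.h.p.},\qquad\E[D_i\mid X_i]\le Cb_n/n,\qquad\max_iD_i=o(b_n).
\end{equation}
In particular,
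\begin{equation}\label{frob}
\tr A=O_P(b_n),\qquad\sum_{i,j}A_{ij}^2\le\|A\|_{\rm op}\tr A=o_P(b_n^2).
\end{equation}
Suppose that some $f_j$ is bounded away from $0$ on a cube $J$. The sum $\sum_l\min(1/\zeta_l,1/\bar t)$ has mean at least $cb_n$, and its variance is at most $1/\bar t$ times its mean. By Lemma \ref{llow} and Chebyshev's inequality,
\begin{equation}\label{mass}
\sum_{i:X_i\in J}A_{ii}\ge cb_n\quad\text{w.h.p.}
\end{equation}
Such a cube exists by $(\mathscr A_2)$, so $\tr A\ge cb_n$ w.h.p. On $\{f>0\}$, let $\eta=(\rho_jf_j/f)_{j\le k}$.

\begin{lem}\label{llln}
Under $(\mathscr C)$,
\[
M=\sum_iA_{ii}\Sigma(\eta(X_i))+o_P(b_n),\qquad\sum_iA_{ii}\big(Y_i-\eta(X_i)\big)=o_P(b_n).
\]
The same relations hold for the permuted labels, with $\rho$ in place of $\eta(X_i)$. In particular, $R^\pi=(k-1+o_P(1))/\tr A$.
\end{lem}

\noindent\textit{Proof.} For a matrix $B$ with $n$ rows $B_i$, put $\|B\|_A^2=\tr(B^TAB)$. By (\ref{dom}), w.h.p.\ $\|B\|_A^2\le\sum_iD_i|B_i|^2$ for all $B$. We write $\eta(X)$ for the matrix with rows $\eta(X_i)^T$.

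\medskip

\noindent\textit{Step 1: $\|\eta(X)\|_A^2=o_P(b_n)$.} Given $\epsilon>0$, choose a smooth compactly supported $\varphi$ with $\int|\eta-\varphi|^2f\le\epsilon$. By (\ref{dom}), $\E\sum_iD_i|\eta(X_i)-\varphi(X_i)|^2\le C\epsilon b_n$. By (\ref{interp}) and (\ref{var}), $\|\varphi(X)\|_A^2=O(h^{2\nu})$. This is $o(b_n)$, because $b_n\ge n/(1+t)$ and $h^{2\nu}(1+t)/n=h^{2\nu}/n+\gamma_n\to0$. Since $\epsilon$ is arbitrary, the claim follows.

\medskip

\noindent\textit{Step 2: reduction to independent labels.} The sample sizes are fixed, so the labels are dependent given the positions. Fix $\epsilon<1/(2k)$ and put $\underline\eta_j=\epsilon\lfloor\eta_j/\epsilon\rfloor$. Independently for each observation, keep a point $x$ of the $j$-th sample with probability $\underline\eta_j(x)/\eta_j(x)$, and otherwise call it exceptional. An observation is exceptional with probability at most $\epsilon/\rho_j$. Divide the kept observations into finitely many strata according to the value of $\underline\eta$.

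An observation of the $j$-th sample falls in the stratum $\{\underline\eta=p\}$ at $x$ with density $(p_j/\rho_j)f(x)1_{\{\underline\eta(x)=p\}}$. So, within a stratum, the law of the position does not depend on the label. List the pooled sample in random order. Let $\mathcal G$ be generated by the positions, the strata, the exceptional labels and the label counts of each stratum. Given $\mathcal G$, the labels are uniformly arranged within each stratum, independently across strata.

Put $\bar Y_i=\E[Y_i\mid\mathcal G]$. A stratum $\{\underline\eta=p\}$ of positive probability has size tending to infinity, and its label frequencies tend to $p/\sum_jp_j$. Hence w.h.p.
\[
\Delta:=\sum_iD_i|\bar Y_i-\eta(X_i)|\le C\epsilon\sum_iD_i+2\sum_{i\text{ exceptional}}D_i .
\]
The right-hand side has mean at most $C\epsilon b_n$, with $C$ independent of $\epsilon$.

Given $\mathcal G$, we couple $Y$ with independent labels $Y_i'$ having means $\bar Y_i$. To do so, draw $Y'$ first. Then, in each stratum, relabel uniformly chosen observations among those whose label is in excess, so as to restore the prescribed counts. By symmetry the result is a uniform arrangement, and $\Pr(Y_i\ne Y_i'\mid\mathcal G)\le CN^{-1/2}$ in a stratum of size $N$. Therefore $\sum_iD_i|Y_i-Y_i'|=o_P(b_n)$.

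\medskip

\noindent\textit{Step 3: conclusion.} Let $B=Y'-\bar Y$. Given $\mathcal G$, its rows are independent, centered and bounded, with covariances $\Sigma(\bar Y_i)$. The entries of $B^TAB$ and of $\sum_iA_{ii}B_i$ thus have conditional variances at most $C\sum_{i,j}A_{ij}^2$. By (\ref{frob}),
\[
B^TAB=\sum_iA_{ii}\Sigma(\bar Y_i)+o_P(b_n),\qquad\sum_iA_{ii}B_i=o_P(b_n).
\]
Replacing $\bar Y_i$ by $\eta(X_i)$ in the first sum changes it by at most $C\Delta$. Moreover,
\[
Y-B=\eta(X)+(\bar Y-\eta(X))+(Y-Y'),
\]
so $\|Y-B\|_A^2\le C\Delta+o_P(b_n)$. The cross terms in $Y^TAY$ are controlled by the Cauchy--Schwarz inequality and $\|B\|_A^2\le2\sum_iD_i$. Letting $n\to\infty$ and then $\epsilon\to0$ proves both relations.

For permuted labels, the same argument applies with a single stratum and $\bar Y_i=P$. In that case $\|\bar Y\|_A=0$. \hfill$\Box$

\subsection{Proof of Theorems \ref{bal} and \ref{rec}}

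\noindent\textit{Step 1: sufficiency of $(\mathscr C)$.} Under an alternative, the set $\{f>0,\ \eta\ne\rho\}$ has positive measure, so it contains a common continuity point of the densities. On a small cube around this point, $|\eta-\rho|$ and some $f_j$ are bounded away from $0$. By (\ref{mass}),
\[
\Omega:=\sum_iA_{ii}|\eta(X_i)-\rho|^2\ge cb_n\quad\text{w.h.p.}
\]
We have $|Y_i-P|^2=1-2\langle Y_i,P\rangle+|P|^2$ and $\tr\Sigma(p)=1-|p|^2$. Lemma \ref{llln} therefore gives
\[
h^{2\nu}\widetilde T_n=\Omega+o_P(b_n),\qquad h^{2\nu}\widetilde T_n^\pi=o_P(b_n).
\]
This proves Theorem \ref{rec}.

If the design is balanced, then $|\eta|^2=1/k+|\eta-\rho|^2$, so that
\[
\tr M=(1-1/k)\tr A-\Omega+o_P(b_n).
\]
On $\one^\perp$, the matrix $\Sigma(P)$ tends to $I/k$. Also $\tr M^+\ge(k-1)^2/\tr M$. Consequently
\[
\frac{R^\pi}{R}\le(1+o_P(1))\frac{\tr M}{(1-1/k)\tr A}\le1-\frac{\Omega}{\tr A}+o_P(1).
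\]
Since $\tr A=O_P(b_n)$, the ratio $\Omega/\tr A$ is bounded away from $0$ in probability. Lemma \ref{lell} gives $\Pr(T_n^\pi\ge T_n)\to0$.

\bigskip

\noindent\textit{Step 2: necessity of $(\mathscr C)$, in any design.} If $(\mathscr C)$ fails, then $d=1$, $\nu>1/2$, and $t=O(t^*)$ along a subsequence. The index $a$ of $\psi$ is less than $1$. Take any alternative whose densities are all bounded away from $0$ on a common interval. In Lemma \ref{llow},
\[
\Pr\big(\min_l\zeta_l>xt^*\big)\le\exp\big(-cn\psi(xt^*)\big),
\]
so $\min_l\zeta_l=O_P(t^*)$. Applying that lemma to all pairs of labels gives $\|M^+\|_{\rm op}=O_P(t^*)$, and thus $R=O_P(t^*)$.

For $\delta\in(0,1)$, let $\mathcal I=\{i:\xi_i>\delta/t^*\}$. By Lemma \ref{lup}, for large $n$,
\[
\E|\mathcal I|\le Cn\psi(t^*/\delta)\le C\delta^{-a},\qquad
\E\sum_{i\notin\mathcal I}\xi_i\le Cn\Psi(t^*/\delta)\le C\delta^{1-a}/t^* .
\]
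Consider the permutations that give the label $1$ to every index in $\mathcal I$. Since $A\one=0$, they satisfy
\[
\tr M^\pi=\|Y^\pi-\one e_1^T\|_A^2\le2\sum_{i\notin\mathcal I}\xi_i .
\]
We also have $R^\pi\ge c/\tr M^\pi$. Given $\epsilon>0$, we can therefore choose $\delta$ and then $N$ so that, for large $n$ and with probability at least $1-\epsilon$, we have $|\mathcal I|\le N$ and $R^\pi\ge2R$ for all these permutations. Their proportion is then at least $(\rho_1/2)^N$. By Lemma \ref{lell}, $\widehat p_n$ is bounded away from $0$ in probability along the subsequence. So the test is not consistent. \hfill$\Box$

\subsection{Proof of Theorem \ref{unbal}}

\noindent\textit{Step 1: sufficiency.} Suppose that $t\to\infty$. We first show that $\tr H_n=o_P(n)$. The ordered eigenvalues of $\Pi\Lambda_n\Pi$ are at most those of $\Lambda_n$. Hence, for any subspace $\mathcal F\subset\HH$ of dimension $q$,
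\[
\tr H_n\le q+\frac1{n\gamma_n}\sum_{p>q}\lambda_p(\Lambda_n)\le q+\frac1{n\gamma_n}\sum_i\operatorname{dist}^2\big(K(X_i,\cdot),\mathcal F\big).
\]
Fix $\epsilon>0$ and a ball of $f$-mass at least $1-\epsilon$. Multiply $u\in\HH$ by a smooth cutoff equal to $1$ on this ball, and expand the product in a Fourier series on a larger cube. By the Cauchy--Schwarz inequality, keeping the $\lfloor\epsilon n\rfloor$ lowest frequencies gives a uniform error at most $C_\epsilon h^\nu\|u\|_\HH$. Let $\mathcal F$ be spanned by the representers of these Fourier coefficients and by the $K(X_i,\cdot)$ with $X_i$ outside the ball. Then $\tr H_n\le3\epsilon n+C_\epsilon n/t$ w.h.p., as required.

By symmetry, the mean of $U^\pi(U^\pi)^T$ over the permutations is $(k-1)\Pi/(n-1)$. So $\tr\Gamma^\pi=o_P(1)$, and $Q_n^\pi=o_P(1)$ by (\ref{wood}). On the other hand,
\[
Q_n\ge(K_0(0)+\gamma_n)^{-1}\sum_jP_j\|\widehat\delta_j\|_\HH^2 .
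\]
Under an alternative this bound has a positive limit, because $\HH$ contains all smooth compactly supported functions. Consistency follows from (\ref{ident}) and Lemma \ref{lell}.

\bigskip

\noindent\textit{Step 2: an alternative with small power.} Suppose that $(\mathscr C)$ holds and that $t$ is bounded. Choose $a,b$ with $\rho_a<\rho_b$, and put $v=e_a-e_b$. Let $J$ be the unit cube, and let $J'$ be a cube of side $B\ge1$ at distance at least $1$ from $J$. For a small $\delta>0$ depending only on $\rho$, define the densities
\[
f_j=\frac12\Big(1+\frac{\delta v_j}{\rho_j}\Big)1_J+\frac1{2B^d}\Big(1-\frac{\delta v_j}{\rho_j}\Big)1_{J'}.
\]
Then $\eta=\rho+\delta v$ on $J$ and $\eta=\rho-\delta v$ on $J'$.

Let $\sigma$ and $\sigma'$ be the sums of the $A_{ii}$ over the observations in $J$ and in $J'$. By (\ref{mass}), $\sigma\ge cb_n$ w.h.p., with $c$ independent of $B$. Apply Remark \ref{rscale} with $h'=Bh$. For $X_i\in J'$ it gives $A_{ii}\le B^{-2\nu}\xi_i'$, where $\xi_i'$ satisfies the tail bound of Lemma \ref{lup} with a constant independent of $B$. Together with (\ref{dom}), this shows that $\sigma'$ is w.h.p.\ bounded by a variable of mean at most
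\[
CnB^{-2\nu}\Psi(B^{-2\nu}\bar t\,)\le CB^{-c}b_n .
\]
Hence $\limsup_n\Pr(\sigma'>\sigma/2)\le CB^{-c}$.

On the event $\sigma'\le\sigma/2$, the number $\mu=(\sigma-\sigma')/(\sigma+\sigma')$ lies in $[1/3,1]$. With $\dot\Sigma=\diag(v)-v\rho^T-\rho v^T$, Lemma \ref{llln} gives
\[
M/\tr A=\Sigma(\rho)+\delta\mu\dot\Sigma-\delta^2vv^T+o_P(1).
\]
For $x\perp\one$ we have $x^T\Sigma(\rho)^+x=\sum_jx_j^2/\rho_j$. Since $\dot\Sigma\one=0$, it follows that $\tr(\Sigma(\rho)^+\dot\Sigma)=\rho_a^{-1}-\rho_b^{-1}>0$. Expanding the inverse on $\one^\perp$, we obtain
\[
\frac R{R^\pi}=1-\frac{\delta\mu}{k-1}\big(\rho_a^{-1}-\rho_b^{-1}\big)+O(\delta^2)+o_P(1).
\]
For small $\delta$, this is at most $1-c\delta+o_P(1)$. By Lemma \ref{lell}, $\limsup_n\Pr(T_n^\pi<T_n)\le CB^{-c}$. By Markov's inequality the power is at most $\Pr(T_n^\pi<T_n)/(1-\alpha)$. Taking $B$ large proves the second assertion.

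\bigskip

\noindent\textit{Step 3: necessity.} If $t$ does not tend to infinity, it is bounded along a subsequence. If $(\mathscr C)$ holds along this subsequence, Step 2 applies. Otherwise Step 2 of Section 5.2 applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{law}}

\noindent Here $h=1/n$, $\nu=3/2$ and $t=o(n^{-2})$. Lemma \ref{lup} gives $\max_i\xi_i=O_P(n^2)$, so that $tI\le o_P(1)\,n^3\Lambda_n$. By (\ref{var}), we may assume that $t=0$. The Fourier transform of $K_0$ is $4(1+\omega^2)^{-2}$. With $Z_i=nX_i$, it follows that
\begin{equation}\label{energy}
y^TAy=\min\frac14\int_\R\big(u''^2+2n^{-2}u'^2+n^{-4}u^2\big),
\end{equation}
the minimum being over the $u\in H^2$ for which $y_i-u(Z_i)$ does not depend on $i$. We shall show that $n^{-2}M$ converges in distribution to the Laplacian of the stated network. The theorem then follows from (\ref{kirch}), (\ref{ident}) and $n^5R_n=n^2R$, since that Laplacian has rank $k-1$.

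\bigskip

\noindent\textit{Step 1: close pairs.} Fix $B>0$ and an integer $q\ge1$. Call a pair of observations close if $r:=n|Z_i-Z_j|\le B$. Record its labels, its location $x$ in the original scale, the value $r$, and the $q$ successive spacings of the points $Z_l$ on each side of it.

These marked pairs converge in distribution to a Poisson process (compare \cite{sb}). For labels $a<b$ its intensity is $2\rho_a\rho_bf_a(x)f_b(x)\,dx\,dr$, and for $a=b$ the factor $2$ is omitted. The spacings are independent exponential variables of rate $f(x)$. To check this, compute the factorial moment measures. Given finitely many disjoint pairs located at distinct continuity points of the densities, the other points near them converge to independent Poisson processes. So, by $(\mathscr A_2)$ and dominated convergence, disjoint pairs contribute the product of the stated intensities. Overlapping pairs contribute nothing, since the expected number of connected clusters of $m\ge3$ points is $O(n^{2-m})$.

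\bigskip

\noindent\textit{Step 2: energy of one pair.} On an interval of length $l$, consider the functions that vanish at both ends and have slopes $1$ and $z$ there. The minimum of $\int g''^2$ is attained by a cubic and equals $4(1+z+z^2)/l$. Moreover,
\[
\min_z\big\{4(1+z+z^2)/l+xz^2\big\}=\Phi_l(x).
\]
Now require $g(0)=0$ and $g'(0)=1$, with zeros at $q$ further nodes having spacings $l_1,\dots,l_q$. The minimum of $\int g''^2$ up to the last node is $\Phi_{l_1}\circ\dots\circ\Phi_{l_q}(0)$. If the slope at the last node must also vanish, it is $\Phi_{l_1}\circ\dots\circ\Phi_{l_q}(\infty)$. Since $0\le\Phi_l'\le1/4$, these two values differ by at most $4^{1-q}/l_q$.

Let $\underline\kappa_q$ and $\overline\kappa_q$ be the sums of these respective values over the two sides of a pair. For exponential spacings of rate $f(x)$, both converge in probability, as $q\to\infty$, to the same variable, distributed as $f(x)\kappa$.

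\bigskip

\noindent\textit{Step 3: two-sided bounds.} Let $|w|\le1$ and $y=Yw$. For a close pair with labels $a,b$, put $\Delta=|w_a-w_b|$. Its window is the interval covering the pair and its $2q$ spacings. W.h.p.\ the windows are disjoint.

Take an admissible $u$ in (\ref{energy}), add the constant that makes it interpolate $y$, and divide by $n$. The resulting function is $O(1/n)$ at the nodes of a window, and it has slope $\pm\Delta/r$ somewhere between the two members of the pair. By weak compactness in $H^2$ and lower semicontinuity, the integral of its squared second derivative over the window is at least $\Delta^2\underline\kappa_q/r^2-o(1)$. This holds uniformly for $r$ and the spacings in compact subsets of $(0,\infty)$. Hence, uniformly in $w$,
\begin{equation}\label{lower}
n^{-2}w^TMw\ge\sum_{\text{close pairs}}\frac{\Delta^2\underline\kappa_q}{4r^2}-o_P(1).
\end{equation}

For the upper bound, let $y'$ be obtained from $y$ by giving the right member of each close pair the value of its left member. On each window, take the minimizer $g$ of Step 2 that has value $0$ and slope $1$ at the left member, vanishes at the $2q$ surrounding nodes, and has slope $0$ at both ends. Extend it by zero. Its value at the right member is $(1+o_P(1))r/n$. Suitable multiples of these functions interpolate $y-y'$, so
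\begin{equation}\label{upper}
n^{-2}(y-y')^TA(y-y')\le\sum_{\text{close pairs}}\frac{\Delta^2\overline\kappa_q}{4r^2}+o_P(1).
\end{equation}

It remains to bound $y'^TAy'$. The part of $y'$ carried by the close pairs is interpolated, with energy $O_P(1)$, by bumps that are constant near each pair. The other part has energy at most $\Xi:=\sum\xi_i$, where the sum runs over the observations belonging to no close pair. For these observations $r_1>B/n$, and choice (a) in Lemma \ref{lup} gives $\xi_i\le CN_ir_1^{-2}r_2^{-1}$. Arguing as in Step 4 of that lemma, we get
\[
\E\,\Xi^{3/4}\le Cn\int_{B/n}^3\int_0^3r_1^{-3/2}r_2^{-3/4}\,dr_2\,dr_1\le Cn^{3/2}B^{-1/2}.
\]
So $n^{-2}y'^TAy'$ tends to $0$ in probability, uniformly in $w$, as $n\to\infty$ and then $B\to\infty$.

\bigskip

\noindent\textit{Step 4: the limit.} We combine (\ref{lower}) and (\ref{upper}) with the triangle inequality for $\|\cdot\|_A$, and let $n$, $q$ and $B$ tend to infinity in this order. This gives
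\[
n^{-2}M\ \stackrel{\mathscr D}{\longrightarrow}\ \sum_{a<b}C_{ab}(e_a-e_b)(e_a-e_b)^T,\qquad C_{ab}=\sum\frac{f(x)\kappa}{4r^2}.
\]
The last sum runs over a Poisson process of intensity $2\rho_a\rho_bf_af_b\,dx\,dr$ on $\R\times(0,\infty)$, marked by independent copies of $\kappa$. These processes are independent for distinct pairs $a<b$. Since $\int_0^\infty(1-e^{-z/r^2})\,dr=\sqrt{\pi z}$, Campbell's formula gives
\[
\E e^{-\lambda C_{ab}}=\exp\Big(-\sqrt{\pi\lambda}\,\big(\E\sqrt\kappa\big)\rho_a\rho_b\int f_af_b\sqrt f\Big)=e^{-\theta_{ab}\sqrt{2\lambda}} .
\]
This is the Laplace transform of $\theta_{ab}^2/\chi_1^2$. So the series converge almost surely, and the resistances $1/C_{ab}$ have the stated laws. \hfill$\Box$

\end{document}
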